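# Content-Type Coding Beyond Two Receivers

Claude

*Autonomous unpublished manuscript*

*Abstract*—A content-type receiver asks for some number of messages of a given type and accepts any of them. Song and Fragouli found the capacity of the two-receiver broadcast erasure channel with feedback when each receiver wants all of her own type and a fraction $\alpha$ of the other. We find the capacity for three receivers, for every $\alpha$ and every memoryless erasure channel with public feedback, including unequal and correlated erasures. The same formula holds for any number of types and arbitrary demands, provided each type has at least as many messages as the three receivers request in total. For any number of receivers with independent erasures of equal probability $\epsilon$, we solve the original demand pattern for all $\alpha$ outside an interval of length less than $\epsilon^2$.

## I. INTRODUCTION

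A packet that reaches the wrong receiver is normally useful to her only as side information. Under content-type requests it can also count towards her demand, so the server may let the erasures decide what she gets. Song and Fragouli [1, Theorem 2] determined the resulting capacity for two receivers with independent erasures, each of whom wants all messages of her own type and any fraction $\alpha$ of the other type.

More is known for message-specific traffic. The capacity with private messages was found for two receivers in [2], and for three receivers and for symmetric channels in [3], [4]. Some degraded message sets are solved in [5], and two receivers with a common message in [6]. Tan, Mahdaviani and Khisti [7], [8] study two and three receivers who want fractions of one source, which is the case of a single type. We know of no capacity result for partial demands on several types with more than two receivers.

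This paper gives three results. First, we prove a converse for any number of receivers, types and demands. Second, we show that it is tight on every three-receiver channel if each type satisfies one of three conditions. These cover the demand pattern of [1], arbitrary demands on types with enough messages, all two-receiver problems, and message-specific coding with a message set for each of the seven groups of receivers. Third, for $K$ receivers with independent, identically distributed erasures and the demand pattern of [1], we show that the converse is tight outside a short interval of $\alpha$. All results hold over every finite field.

Section II gives the model and the converse, Section III treats three receivers, Section IV treats $K$ receivers, and Section V states what remains open. The proofs are in the appendices.

## II. CONTENT-TYPE CODING OVER ERASURE CHANNELS

*Problem formulation:* In slot $m$ a server broadcasts $X_m\in\mathbf F_q$. A set $S_m\subseteq[K]$ of receivers hears it, and the others see an erasure. The sets $S_m$ are i.i.d. and independent of the messages. Each becomes known to all parties after its slot. Let
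$$p_A=\Pr\{S_m\cap A\neq\emptyset\}.$$
We write $p_j$ and $p_{ij}$ for singletons and pairs, and assume only that every $p_j>0$.

There are finitely many types. At scale $n$, type $t$ has $\lfloor nk_t\rfloor$ messages, and all messages are independent and uniform on $\mathbf F_q$. Receiver $j$ must output the names and values of any $\lfloor nd_{jt}\rfloor$ distinct messages of type $t$, where $0\le d_{jt}\le k_t$. In the *$\alpha$-pattern*, receiver $t$ owns type $t$, with $d_{tt}=k_t$ and $d_{jt}=\alpha k_t$ for $j\ne t$. The setting of [1] is the $\alpha$-pattern with $K=2$.

*Performance metric:* A time $T$ is achievable if, for every $\eta>0$, there are codes with at most $n(T+\eta)$ slots whose error probability tends to zero as $n\to\infty$. Let $T^*$ be the least achievable time. It determines the rate region, since the rates of [1] are $r_j=\sum_t d_{jt}/T$ with $T\ge T^*$.

*Theorem 1:* For every $K$, every channel and all demands,
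$$T^*\ \ge\ B:=\max_{\pi}\ \sum_t\ \max_{1\le r\le K}\ \frac{d_{\pi(r),t}}{p_{\{\pi(1),\dots,\pi(r)\}}},\tag{1}$$
where $\pi$ ranges over the orderings of the receivers.

Appendix A proves this by adapting the permutation argument of [3], [4]. It allows nonlinear codes, and it allows the choice of decoded messages to depend on everything a receiver observes.

*Conventions:* In the constructions, sizes, dimensions and durations are given in units of $n$. Thus "size $s$" means that the cardinality divided by $n$ tends to $s$ in probability. All such counts follow from the law of large numbers. In our codes the server knows what each receiver has decoded, so it can repair a final shortfall of $o(n)$ messages with $o(n)$ uncoded slots. Random coding coefficients are shared by all parties and can be fixed by averaging.

## III. CONTENT-TYPE CODING WITH THREE RECEIVERS

In this section $\{i,j,l\}=\{1,2,3\}$ and $p=p_{\{1,2,3\}}$.

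*Motivating example:* Suppose receiver 1 needs a message $a$ that only receiver 2 holds, and receiver 2 needs a message $b$ that only receiver 1 holds. The sum $a+b$ serves both, but receiver 3 can decode nothing from it. Sending $a$ and $b$ separately uses more of her receptions, but each one now counts towards her demand. This choice does not arise with two receivers. An optimal code must mix the right amount of each type and keep the other receivers occupied meanwhile.

*Strategy for content-type coding:* Each type is handled by a *plan*. A plan for a type of size $k$ consists of nonnegative numbers $\tau,x_{ij},y_{ij}$ with
$$p\tau\le k,\qquad p_{ij}(x_{ij}+y_{ij}+x_{ji}+y_{ji})\le(p-p_{ij})\tau,\tag{2}$$
together with rules for the selections below.

• *Phase 1:* The server sends $p\tau$ messages uncoded, each until someone hears it. This takes time $\tau$. Let $H_j$ be the set heard by $j$; we say that $j$ *holds* these messages. The union of the $H_j$ over $j\in A$ has size $p_A\tau$. Hence the set $O_l$ of messages held only by $l$ has size $(p-p_{ij})\tau$.

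From $O_l$ the server selects disjoint queues $Q_{ij}$ and $Q_{ji}$. Queue $Q_{ij}$ has $p_{ij}x_{ij}$ messages marked *plain* and $p_{ij}y_{ij}$ marked *mixable*. Its messages are *meant for* $i$ and *exposed to* $j$.

• *Phase 2:* The server sends sums of queued messages, as scheduled in Appendix B. The messages of $Q_{ij}$ are served one at a time, each until $i$ or $j$ hears a sum containing it. If $j$ hears that last sum, she *catches* the message. This has probability $p_j/p_{ij}$, independently for the messages of one queue.

• *Phase 3:* The server selects a set $E$ of messages. It multicasts $E$, together with the information needed to resolve the sums of Phase 2.

The set delivered to receiver $j$ is
$$D_j=H_j\cup Q_{ji}\cup Q_{jl}\cup\{\text{plain messages caught by }j\}\cup E .$$
We require $D_j$ to have a deterministic size $\delta_j$, whatever the order in which queued messages are served. The first four sets in the union are disjoint, and $p_{ij}\ge p_j$, so
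$$\frac{\delta_j}{p_j}\ \ge\ \tau+(x_{ji}+y_{ji})+(x_{jl}+y_{jl})+x_{ij}+x_{lj}.\tag{3}$$

This strategy gives our main result.

*Theorem 2:* Let $K=3$, with any joint distribution of the erasures. Suppose each type $t$ satisfies at least one of the following conditions, which may differ from type to type:

(a) the two smallest of $d_{1t},d_{2t},d_{3t}$ are equal;

(b) $k_t\ge d_{1t}+d_{2t}+d_{3t}$;

(c) $d_{jt}\le (p_j/p)\max_{i\ne j}d_{it}$ for some $j$ (for instance, $d_{jt}=0$).

Then
$$T^*=\max_{(j,i,l)}\ \sum_t\max\left\{\frac{d_{jt}}{p_j},\ \frac{d_{it}}{p_{ij}},\ \frac{d_{lt}}{p}\right\},\tag{4}$$
and linear codes over $\mathbf F_q$ achieve it.

Theorem 1 is the converse. Achievability rests on two lemmas, proved in Appendices B and C.

*Lemma 1:* Given a plan for each type $t$, the demands $\delta_{jt}$ can be met in time
$$T=\max_{i\ne j}\ \sum_t\left(\frac{\delta_{jt}}{p_j}+y_{ij,t}\right).\tag{5}$$

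Call a plan *tight* for $(d_1,d_2,d_3)$ if, for every ordering $(j,i,l)$,
$$\delta_j\ge d_j,\qquad \frac{\delta_j}{p_j}+y_{ij}\le\max\left\{\frac{d_j}{p_j},\frac{d_i}{p_{ij}},\frac{d_l}{p}\right\}.\tag{6}$$

*Lemma 2:* A type that satisfies (a), (b) or (c) has a tight plan.

*Proof of Theorem 2:* Choose a tight plan for every type. Summing (6) over the types shows that (5) is at most the right side of (4). ∎

*Rate region for the $\alpha$-pattern:* Every type satisfies (a). Hence, for all channels, all $k_1,k_2,k_3$ and all $\alpha\in[0,1]$,
$$T^*=\max_{(j,i,l)}\left[\frac{k_j}{p_j}+k_i\max\left\{\frac{\alpha}{p_j},\frac1{p_{ij}}\right\}+k_l\max\left\{\frac{\alpha}{p_j},\frac1{p}\right\}\right].\tag{7}$$

*Two receivers:* Add a third receiver who demands nothing and has the same erasures as receiver 1. Condition (c) holds, so for arbitrary types and demands
$$T^*=\max_{\{i,j\}=\{1,2\}}\sum_t\max\{d_{jt}/p_j,\ d_{it}/p_{12}\}.$$
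For the $\alpha$-pattern this says $p_jT\ge k_j+\max\{\alpha,\phi_j\}k_i$, where $\phi_j=p_j/p_{12}$. With independent erasures this is [1, Theorem 2].

*Message-specific coding:* A type whose demands all lie in $\{0,k_t\}$ satisfies (a) or (c). So (4) also gives the capacity region with an independent message set for each nonempty group of the three receivers.

We can therefore compute the benefit of content-type coding exactly. Take independent erasures of probability $1/2$, all $k_t=1$ and $\alpha=4/7$. Then (7) gives $T^*=94/21\approx4.48$. If a fixed $\alpha$-fraction of each type must instead reach both other receivers, (4) gives $T^*=262/49\approx5.35$.

## IV. CONTENT-TYPE CODING WITH MANY RECEIVERS

Consider the $\alpha$-pattern with $K\ge2$ receivers and $k_1\ge\dots\ge k_K$. Let the erasures be independent with common probability $\epsilon\in(0,1)$, and put $c_r=1-\epsilon^r$. In (1), the type owned by $\pi(r)$ contributes $k_{\pi(r)}\max\{\alpha/c_1,1/c_r\}$. These coefficients do not increase with $r$, so
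$$B=\sum_{r=1}^K k_r\max\left\{\frac{\alpha}{c_1},\frac1{c_r}\right\}.\tag{8}$$

*Theorem 3:* In this setting let
$$\alpha_0=\frac{1-\epsilon}{1-\epsilon^K},\qquad \alpha_1=1-\frac{\epsilon(1-\epsilon)}{1-\epsilon^K}.$$
If $\alpha\le\alpha_0$ or $\alpha\ge\alpha_1$, then $T^*=B$. For the remaining $\alpha$,
$$B\le T^*\le B+\frac{k_2\,\epsilon^2}{(1-\epsilon)(1-\epsilon^2)}.\tag{9}$$

The proof is in Appendix D. The excluded interval has length $(\epsilon^2-\epsilon^K)/(1-\epsilon^K)<\epsilon^2$. It is empty for $K=2$, and Theorem 2 covers it for $K=3$. The gap in (9) does not grow with $K$, whereas $B\ge\sum_r k_r$. Thus for fixed $\epsilon$ and types of equal size, $T^*=(1+O(1/K))B$ uniformly in $\alpha$.

## V. CONCLUSIONS AND SHORT DISCUSSION

We extended the capacity theorem of [1] to three receivers on an arbitrary memoryless erasure channel, and to a much larger class of demands. The main step is that each type can be planned separately: one plan meets all six bounds at once, and Lemma 1 combines the plans without loss.

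Two limits should be noted. For three receivers, we do not claim that (1) is tight when some type fails all of (a)–(c). Such a type has few messages and three positive demands, as can occur in [8]. For $K\ge4$, our exact result covers only the $\alpha$-pattern with independent, identically distributed erasures and $\alpha\notin(\alpha_0,\alpha_1)$.

## REFERENCES

[1] L. Song and C. Fragouli, "Content-type coding," arXiv:1505.03561, 2015.

[2] L. Georgiadis and L. Tassiulas, "Broadcast erasure channel with feedback – capacity and algorithms," in *Proc. NetCod*, 2009, pp. 54–61.

[3] C.-C. Wang, "On the capacity of 1-to-K broadcast packet erasure channels with channel output feedback," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, pp. 931–956, 2012.

[4] M. Gatzianas, L. Georgiadis, and L. Tassiulas, "Multiuser broadcast erasure channel with feedback – capacity and algorithms," *IEEE Trans. Inf. Theory*, vol. 59, no. 9, pp. 5779–5804, 2013.

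[5] M. Gatzianas, S. Saeedi Bidokhti, and C. Fragouli, "Feedback-based coding algorithms for broadcast erasure channels with degraded message sets," in *Proc. NetCod*, 2012.

[6] A. Vahid, S.-C. Lin, and I-H. Wang, "Capacity region of erasure broadcast channels with common message and feedback," arXiv:1910.05912, 2019.

[7] L. Tan, K. Mahdaviani, and A. Khisti, "Two-terminal erasure source-broadcast with feedback," arXiv:2105.00332, 2021.

[8] L. Tan, K. Mahdaviani, and A. Khisti, "Three-terminal erasure source-broadcast with feedback," arXiv:2105.00353, 2021.

[9] M. A. Maddah-Ali and D. Tse, "Completely stale transmitter channel state information is still very useful," *IEEE Trans. Inf. Theory*, vol. 58, no. 7, pp. 4418–4431, 2012.

## APPENDIX A
### PROOF OF THEOREM 1

Consider a code with $N$ slots, which we may take to be deterministic. Entropies are in base $q$. Let $Y_A$ be the outputs of the receivers in $A$, and $W_J$ the messages whose types lie in $J$. Define
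$$h(A,J)=\sum_{m=1}^N H(X_m\mid Y_A^{m-1},S^{m-1},W_J).$$
Then $0\le h\le N$, and $h$ does not increase when $A$ or $J$ grows. The states $S_m,\dots,S_N$ are independent of the messages, $X^m$ and $S^{m-1}$. Moreover, $Y_{A,m}$ reveals $X_m$ if $S_m$ meets $A$ and is constant otherwise. As in [6, Claim 5.1], the chain rule gives
$$H(Y_A^N\mid S^N,W_J)=p_A\,h(A,J).\tag{10}$$

The names that receiver $j$ outputs are a function of $(Y_j^N,S^N)$. When she decodes correctly, these observations fix $\lfloor nd_{jt}\rfloor$ coordinates of $W_t$. Conditioning on the error event, as in Fano's inequality, gives
$$H(W_t\mid Y_j^N,S^N)\le H(W_t)-nd_{jt}+o(n).\tag{11}$$

Fix $\pi$ and let $A_r=\{\pi(1),\dots,\pi(r)\}$. For each type $t$, choose $r(t)$ attaining the inner maximum in (1), and let $J_r=\{t:r(t)\le r\}$. By (10), (11) and the independence of the messages,
$$\begin{aligned}
p_{A_r}\big[h(A_r,J_{r-1})-h(A_r,J_r)\big]
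&=I(W_{J_r\setminus J_{r-1}};Y_{A_r}^N\mid S^N,W_{J_{r-1}})\\
&\ge\sum_{t:\,r(t)=r}\big[H(W_t)-H(W_t\mid Y_{\pi(r)}^N,S^N)\big]\\
&\ge n\sum_{t:\,r(t)=r}d_{\pi(r),t}-o(n).
\end{aligned}$$
Divide by $p_{A_r}$ and sum over $r$. Since $h(A_{r+1},J_r)\le h(A_r,J_r)$, the left sides sum to at most $h(A_1,\emptyset)\le N$. Dividing by $n$ and letting $n\to\infty$ gives (1). ∎

## APPENDIX B
### PROOF OF LEMMA 1

Run Phase 1 for all types. Merge their sets and queues, add their parameters, and drop the index $t$. Then (5) gives
$$\delta_j/p_j+\max\{y_{ij},y_{lj}\}\le T\quad\text{for every }j.\tag{12}$$

#### A. The schedule of Phase 2

Put $z_j=\min\{y_{ij},y_{lj}\}$ and $w_{ij}=x_{ij}+y_{ij}-z_j$. Phase 2 has five rounds.

- For $j=1,2,3$, round $j$ serves $p_{ij}z_j$ mixable messages of $Q_{ij}$ and $p_{lj}z_j$ mixable messages of $Q_{lj}$.
- Round 4 serves the rest of $Q_{12},Q_{23},Q_{31}$.
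- Round 5 serves the rest of $Q_{21},Q_{32},Q_{13}$.

In each slot, the server sends the sum of the current messages of the round's queues. A queue that has finished its share contributes zero, and the round ends when all have finished. The schedule has two properties.

(P1) No slot has two summands meant for the same receiver.

(P2) If two summands of a slot are exposed to the same receiver, both are mixable.

A message of $Q_{ij}$ stays for a geometric number of slots with mean $1/p_{ij}$. So Phases 1 and 2 together last
$$\tau+z_1+z_2+z_3+\max\{w_{12},w_{23},w_{31}\}+\max\{w_{21},w_{32},w_{13}\}.$$
The two maxima are attained at distinct ordered pairs, and these pairs share some receiver $j$. The duration is therefore at most
$$\begin{aligned}
&\tau+(z_j+w_{ij}+w_{lj})+(z_i+w_{ji})+(z_l+w_{jl})\\
&\quad=\tau+x_{ij}+x_{lj}+\max\{y_{ij},y_{lj}\}+(x_{ji}+y_{ji})+(x_{jl}+y_{jl}).
\end{aligned}$$
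By (3) and (12), this is at most $T$.

#### B. What remains to be sent

View transmissions as linear forms in the messages. For a slot $m$ of Phase 2, let $u_j(m)$ be the sum of its summands exposed to $j$. Define
$$U_j=\{u_j(m): j\text{ heard slot }m\},\qquad P=\operatorname{span}(E\cup U_1\cup U_2\cup U_3).$$
Let $V_j$ be the span of what $j$ heard in Phases 1 and 2. We claim that
$$V_j+P=\operatorname{span}(D_j\cup U_j).\tag{13}$$

A queued message that is not exposed to $j$ is held by $j$ or meant for $j$, so it lies in $D_j$. The right side thus contains $U_i$, $U_l$ and everything $j$ heard. It also contains $E$ and $U_j$. This proves one inclusion.

The left side contains $H_j$, $E$ and $U_j$. By (P2), every plain message caught by $j$ is itself an element of $U_j$. Now take $a\in Q_{ji}$, for either $i\neq j$, and let $m$ be its last slot. If $j$ heard slot $m$, then $X_m-u_j(m)\in V_j+P$. Otherwise $i$ heard it, and $u_i(m)\in P$. By (P1), in both cases the form is $a$ plus messages held by $j$. Hence $a\in V_j+P$, and (13) follows.

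We next count the nonzero elements of $U_j$ that are not plain messages. Round $j$ contributes $p_jz_j$ of them, and rounds $i$ and $l$ contribute none. Rounds 4 and 5 contribute $p_j(y_{ij}-z_j)+p_j(y_{lj}-z_j)$. So (12) and (13) give, up to $o(1)$ in probability,
$$\dim(V_j+P)\le\delta_j+p_j\max\{y_{ij},y_{lj}\}\le p_jT.\tag{14}$$

Call a slot *busy* for $j$ if it is in Phase 1 or has a summand meant for or exposed to $j$. Her busy slots in each round form an initial segment, whose normalized length converges. Thus the number of busy slots she hears has a deterministic size $v_j$.

The forms she hears in these slots are linearly independent. Those from Phase 1 are the distinct messages of $H_j$. Each one from Phase 2 contains a message outside $H_j$ that leaves its queue because she heard the slot, and so appears in no later slot. Hence the earliest Phase 2 form in any linear relation must have coefficient zero. It follows that
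$$\dim\big((V_j+P)/V_j\big)\le p_jT-v_j .\tag{15}$$

#### C. Phase 3

Fix $\eta>0$ and an integer $L$, and take $L$ independent batches of messages at scale $n$. Use $L+1$ frames, each of duration $T+\eta$. Frame $b\le L$ carries Phases 1 and 2 of batch $b$, padded with zeros. By part A they fit with probability tending to one. Frame $L+1$ consists of padding only.

Let $P^b$ and $V_j^b$ be the spaces of part B for batch $b$, with $P^0=0$. To every slot of frame $b$ outside Phase 1, the server adds an independent uniformly random element of $P^{b-1}$. (A random multicast code is also superimposed on retransmissions in [6].)

We show by induction that receiver $j$ learns the values of all forms in $V_j^b$. This is immediate for $b=1$. Suppose it holds for $b-1$.

In a slot of frame $b$ that is not busy for her, she holds all the batch-$b$ summands. Subtracting them leaves a random element of $P^{b-1}$. She hears at least $p_j(T+\eta)-v_j$ such slots, which exceeds the bound (15) for batch $b-1$ by $p_j\eta$.

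Given all channel states, these elements are independent and uniform in $(V_j^{b-1}+P^{b-1})/V_j^{b-1}$. By a union bound over hyperplanes, $s+e$ uniform vectors fail to span an $s$-dimensional space with probability at most $q^{-e}$. So with probability tending to one she learns $V_j^{b-1}+P^{b-1}$. By (13), this includes her set $D_j$ for batch $b-1$. She then subtracts the added elements from all of frame $b$ and obtains $V_j^b$.

The $L$ batches are thus delivered in time $(L+1)(T+\eta)$. Letting $L\to\infty$ and $\eta\to0$ proves the lemma. ∎

## APPENDIX C
### PROOF OF LEMMA 2

Call receiver $j$ *exact* if $\delta_j=d_j$ and no mixable message is exposed to her. An exact receiver satisfies her conditions in (6). We describe three plans and then select among them.

#### A. Three plans

*Plan I.* Take $\tau=d_1/p$, so that $d_1$ messages are used. Set
$$Q_{12}=O_3,\qquad Q_{13}=O_2,\qquad E=(H_2\cap H_3)\setminus H_1,$$
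and leave the other queues empty. Then $D_1$ consists of all the messages used, and receiver 1 is exact.

For $j=2,3$ we have $x_{1j}+y_{1j}=d_1/p_{1j}-\tau$. Let $\theta_j$ be the point of $[\tau,d_1/p_{1j}]$ closest to $d_j/p_j$, and take $x_{1j}=\theta_j-\tau$. Since $E\subseteq H_j$, this gives $\delta_j=p_j\theta_j$.

Call $j\in\{2,3\}$ *light* if $d_j/p_j\le d_1/p_{1j}$. Let $l$ be the other member of $\{2,3\}$. A light receiver satisfies (6), because $y_{lj}=0$ and
$$\frac{\delta_j}{p_j}=\max\left\{\frac{d_j}{p_j},\frac{d_1}{p}\right\},\qquad \frac{\delta_j}{p_j}+y_{1j}=\frac{d_1}{p_{1j}}.$$
A receiver who is not light has $y_{1j}=0$ and $\delta_j<d_j$. She becomes exact if we enlarge $E$ until $D_j$ has size $d_j$. Adding a message to $E$ changes only those sets $D_j$ that did not already contain it.

*Plan II.* Assume $d_3/p_3\le d_1/p_{13}$ and $d_2/p_{23}\le d_1/p$. Start from Plan I, in which receiver 3 is light. If receiver 2 is not light, add messages of $H_3$ to $E$ until $D_2$ has size $d_2$. This is possible because $H_2\cup H_3$ has size $p_{23}\tau\ge d_2$. The sets $D_1$ and $D_3$ do not change, so the plan is tight. It uses $d_1$ messages.

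*Plan III.* Assume $d_3/p_3\le d_1/p_{13}$, and let $\tau$ satisfy
$$\max\{d_1,d_2\}/p\le\tau\le\min\{d_1/p_{13},\,d_2/p_{23}\}.\tag{16}$$
Take $E=H_3$. Put $d_1-p_{13}\tau$ messages of $O_2$ in $Q_{13}$ and $d_2-p_{23}\tau$ messages of $O_1$ in $Q_{23}$. By (16), these amounts are nonnegative and available. Leave the other queues empty.

For $i=1,2$ we have $D_i=H_i\cup H_3\cup Q_{i3}$, of size $d_i$, so both receivers are exact. Take $x_{13}=\max\{d_3/p_3-\tau,0\}$, which is at most $d_1/p_{13}-\tau$, and take $x_{23}=0$. Then $\delta_3=p_3(\tau+x_{13})\ge d_3$, and
$$\frac{\delta_3}{p_3}+y_{13}=\frac{d_1}{p_{13}},\qquad \frac{\delta_3}{p_3}+y_{23}=\frac{d_2}{p_{23}}+x_{13}.$$
The plan is therefore tight if $x_{13}=0$. It is also tight if $\tau=d_2/p_{23}$, since the last expression then equals $\max\{d_3/p_3,d_2/p_{23}\}$. It uses $p\tau$ messages.

#### B. Condition (a)

Label the receivers so that $d_1\ge d_2=d_3=d$, and start from Plan I. If receivers 2 and 3 are both light, the plan is tight.

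Suppose exactly one is light, say receiver 3. Then $D_3$ has size at least $d$. Add messages of $D_3\setminus D_2$ to $E$ until $D_2$ has size $d$. This makes receiver 2 exact and leaves $D_3$ unchanged.

Suppose neither is light, so that both sets have size less than $d$. First add to $E$ messages of the larger set that the smaller lacks, until the cardinalities agree. Then raise both cardinalities by one at a time, as follows. If $D_2\ne D_3$, add one message from $D_2\setminus D_3$ and one from $D_3\setminus D_2$. If $D_2=D_3$, add one from $D_1\setminus D_2$. Stop at size $d\le d_1$, when both receivers are exact.

In every case $D_1$ is unchanged, and the plan is tight.

#### C. Condition (b)

We show that every demand vector has a tight plan using at most $d_1+d_2+d_3$ messages.

First suppose that $d_j/p_j\le d_i/p_{ij}$ for some $i\ne j$. Label the receivers so that $j=3$ and $d_1/p_{13}\ge d_2/p_{23}$. Then $d_3/p_3\le d_1/p_{13}$. If $d_2/p_{23}\le d_1/p$, use Plan II. Otherwise $\tau=d_2/p_{23}$ satisfies (16), and Plan III is tight. It uses $p\tau\le(p_{13}+p_{23})\tau\le d_1+d_2$ messages.

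Now suppose that $d_j/p_j>d_i/p_{ij}$ for all $i\ne j$. Put $d'_j=d_j-\rho p_j$, and increase $\rho$ from zero until one of these inequalities, written for $d'$, becomes an equality. This happens no later than the first time some $d'_j$ reaches zero. By the previous paragraph, $d'$ has a tight plan using at most $\sum_jd'_j$ messages.

For $d'$ the maximum in (6) equals $d'_j/p_j$, because
$$d'_i/p_{ij}\le d'_j/p_j,\qquad d'_l/p\le d'_l/p_{jl}\le d'_j/p_j.$$
So all three receivers are exact for $d'$. Extend Phase 1 by time $\rho$, using new messages that enter neither the queues nor $E$. Each $\delta_j$ grows by $p_j\rho$, so all receivers are now exact for $d$. The extension uses $p\rho\le\sum_j(d_j-d'_j)$ messages.

#### D. Condition (c)

Label the receivers so that $d_1\ge d_2$ and $d_3/p_3\le d_1/p$. In particular, $d_3/p_3\le d_1/p_{13}$. If $d_2/p_{23}\le d_1/p$, use Plan II. Otherwise $\tau=d_1/p$ satisfies (16), and Plan III has $x_{13}=0$. Either plan is tight and uses $d_1\le k$ messages. ∎

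## APPENDIX D
### PROOF OF THEOREM 3

Theorem 1 gives $T^*\ge B$. For fixed $k_1,\dots,k_K$, splitting every type in the same proportion and time sharing shows that $T^*$ is convex in $\alpha$. Put
$$\Lambda(\alpha)=\frac1{c_1}\Big(k_1+\alpha\sum_{r\ge2}k_r\Big).$$
By (8), $\Lambda\le B$.

#### A. The range $\alpha\ge\alpha_1$

Send every message uncoded until someone hears it. Let $H_j$ be the set heard by $j$, and let $E$ be the set of messages missed by their owners. A message not owned by $j$ lies outside $H_j\cup E$ exactly when its owner heard it and $j$ did not. This has probability $\epsilon(1-\epsilon)/c_K=1-\alpha_1$. So $H_j\cup E$ contains all of type $j$ and a fraction $\alpha_1$ of every other type.

Now send uniformly random combinations of $E$. Every reception of $j$ in the uncoded phase was a new message, and she needs $|E\setminus H_j|+o(n)$ further receptions. She therefore finishes by time $(k_j+\alpha_1\sum_{i\ne j}k_i)/c_1\le\Lambda(\alpha_1)$.

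At $\alpha=1$, random combinations of all messages achieve $\Lambda(1)$. By convexity, $T^*\le\Lambda\le B$ on $[\alpha_1,1]$.

#### B. The range $\alpha\le\alpha_0$

Here $B=\sum_rk_r/c_r$. Split the messages into layers, where layer $m$ has $k_m-k_{m+1}$ messages of each of the types $1,\dots,m$, and $k_{K+1}=0$. It suffices to serve $m$ types of unit size in time $\sum_{r\le m}1/c_r$. We use the symmetric scheme for private messages from [3], [4]. We include its analysis because we need its first stages to be uncoded.

There is one stage for each nonempty $A\subseteq[m]$, in order of increasing size. A transmission in stage $A$ heard by the set $S$ is *passed* to $A\cup(S\cap[m])$ if that set is larger than $A$. Let $P_A$ be the span of the transmissions passed to $A$.

Stage $\{i\}$ sends each message of type $i$ uncoded until a receiver in $[m]$ hears it. A stage with $|A|=a\ge2$ sends independent uniform elements of $P_A$ for time $(1+\eta)^{a-1}\tau_a$, where $\eta>0$ and
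$$\tau_a=\sum_{s\ge0}(1-\epsilon^s)^{a-1}\epsilon^{s(m-a+1)}.$$
With $0^0=1$, the singleton stages last $\tau_1=1/c_m$.

For $a\ge2$, apply the binomial theorem to $1-\epsilon^{s+1}=(1-\epsilon^s)+(1-\epsilon)\epsilon^s$ and sum over $s$. This gives
$$c_{m-a+1}\tau_a=\epsilon^{m-a+1}\sum_{b=1}^{a-1}\binom{a-1}{b-1}(1-\epsilon)^{a-b}\tau_b.\tag{17}$$

Fix $i\in A$ and take $\eta=0$ for the moment. The right side of (17) counts the transmissions passed to $A$ that $i$ missed. The left side counts the transmissions of stage $A$ that she hears or that are passed to a larger set. For $\eta>0$, the latter count exceeds the former by a positive amount.

By downward induction on $|A|$, she knows every transmission passed to a set strictly containing $A$. The spanning estimate of Appendix B then shows that she learns $P_A$ with probability tending to one. Each message of type $i$ is heard by her or passed to a set containing her, so she decodes her whole type.

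Each message is repeated uncoded at least until some receiver in $[K]$ hears it. Hence every receiver in $[K]$ hears it with probability at least $c_1/c_K=\alpha_0$. This meets the partial demands.

Finally, the sets $A$ with largest element $r$ satisfy
$$\sum_A\tau_{|A|}=\sum_{s\ge0}\epsilon^{s(m-r+1)}=\frac1{c_{m-r+1}}.$$
As $\eta\to0$, the total time tends to $\sum_{r\le m}1/c_r$, as required.

#### C. The remaining interval

The convex function $T^*-\Lambda$ vanishes at $\alpha_1$. At $\alpha_0$ it equals
$$\sum_{r=2}^Kk_r\left(\frac1{c_r}-\frac1{c_K}\right)\le k_2\sum_{r\ge2}\frac{\epsilon^r}{1-\epsilon^2}=\frac{k_2\,\epsilon^2}{(1-\epsilon)(1-\epsilon^2)}.$$
It is therefore at most this value throughout $[\alpha_0,\alpha_1]$. Since $\Lambda\le B$, this proves (9). ∎
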